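# On the Limits of Centralization under General Arrival Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Tsitsiklis and Xu, $N$ stations share a central server that holds a fraction $p$ of the service capacity. With Poisson arrivals of rate $\lambda$, any $p>0$ lowers the large-system average queue length from order $\frac1{1-\lambda}$ to order $\log\frac1{1-\lambda}$. We determine how far this extends when the stations receive independent copies of an arbitrary stationary ergodic arrival process. Service remains Poisson, policies are causal, $p\in(0,1)$ is fixed, and $N\to\infty$ before $\lambda\to1$.

We show that the optimal average queue length is exactly the value of a sequential testing problem for a single task. No arrival process and no policy can improve the Poisson asymptotics by a factor of two. Longest-queue-first (LQF) scheduling has logarithmic delay if and only if $p$ exceeds an explicit critical value $p_c$, which can lie anywhere in $[0,1]$.

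For renewal arrivals, LQF is asymptotically optimal for every interarrival distribution with finite mean. If that distribution has a power tail of index $\alpha\in(1,2)$, the best policy reduces delay by *only a constant factor*, however close $p$ is to one. Outside the renewal class, LQF can have polynomial delay while the optimal delay is logarithmic.

# 1 Introduction

## 1.1 Bursts versus Lulls

Xu's thesis [1] and the related paper of Tsitsiklis and Xu [2] show that a small central server changes the heavy-traffic behavior of a large system. If it always serves a longest queue, the average queue length grows as $\log_{1/(1-p)}\frac1{1-\lambda}$. The analysis uses a fluid model that depends on Poisson arrivals, and the thesis leaves general and heavy-tailed traffic open. Two scenarios suggest that the answer depends on which tail is heavy.

### 1.1.1 Primary Motivation: Clients That Fall Silent

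Suppose that a station occasionally receives nothing for a long time. Once its queue empties, its local capacity is wasted, and the central server cannot recover it. The system can afford to waste only $1-\lambda$ per station per unit time. If silences come without warning, every station must therefore keep a reserve of unserved tasks. How large must the reserve be, and can a better policy avoid it?

### 1.1.2 Secondary Motivation: Clients That Send Bursts

Now suppose that a station occasionally receives a very large burst. The central server can absorb it quickly. But if the burst is work submitted early, a silence will follow, and serving the longest queue removes the reserve that the station is about to need. Is LQF still the right policy?

## 1.2 Overview of Main Contributions

Throughout, stations are independent and identically distributed, service tokens are Poisson, $p\in(0,1)$ is fixed, and $N\to\infty$ first. As in [1], "delay" means average queue length. Exact statements are in Section 3.

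1. Our **qualitative results** give the limits of the exponential improvement.
   - For every stationary ergodic arrival process and every causal policy, delay is at least logarithmic. We find the best constant.
   - Under LQF, the phase transition occurs at a critical value $p_c$ determined by the lower deviations of the arrivals. For Poisson cluster processes, including those with infinite-variance bursts, $p_c=0$.
   - For renewal arrivals, we find the first-order asymptotics of the optimal delay with no tail assumption. With a power tail of index $3/2$, for example, the optimal delay is asymptotically $(1-p)^3/\pi$ times the delay without centralization.
   - There is a non-renewal arrival process for which LQF is exponentially worse than optimal.

2. Our **technical results** hold for every stationary ergodic arrival process.
   - The $N$-station control problem reduces, in the limit, to an optimal stopping problem for one task.
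   - The delay of LQF is asymptotic to the smallest buffer at which an isolated station wastes service at a rate below $1-\lambda$.

## 1.3 Related Work

The closest work after [1, 2] is that of Spencer, Sudan and Xu [3]. They study a single Poisson queue that may divert tasks at rate $p$, which they relate to one station of the pooled system. They show that the logarithmic scaling is optimal for online policies and that future information can make the delay bounded. Xu [4] bounds from below the lookahead required. We borrow the single-station viewpoint and the stack representation from [3], whose offline policy diverts exactly the tasks that never leave the stack.

Hellemans, Kielanski and Van Houdt [5] study resource pooling with non-exponential job sizes by the cavity method, keeping Poisson arrivals. Work on scheduling under heavy-tailed traffic, such as [6, 7], concerns large arrivals rather than long gaps. We know of no earlier determination of the delay in the model of [1], under LQF or an optimal policy, for general arrival processes.

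Several of our tools are classical. Decomposing a control problem into single-unit problems follows an idea from inventory theory [8], and sequential testing is due to Wald [9]. We use the link between monotonicity and $\ell^1$ contraction from [10]. Loss rates of $GI/M/1/K$ queues [11] and heavy-traffic limits of isolated heavy-tailed queues [12] are well studied. Our contribution is the analysis of the interacting system, and the lower bounds over all causal policies.

## 1.4 Organization of the Paper

Section 2 gives the model and Section 3 states the results. Section 4 treats optimal policies, Section 5 treats LQF, and Section 6 treats renewal arrivals. Section 7 constructs the examples.

# 2 Model and Notation

## 2.1 Model

Fix $p\in(0,1)$ and write
$$\mu=1-p,\qquad \epsilon=1-\lambda .$$
We assume $\mu<\lambda<1$, so that $\lambda-\mu=p-\epsilon>0$.

1. **Arrivals.** A *traffic* $\hat A$ is a stationary ergodic point process on $\mathbb R$ with intensity one and no multiple points. At load $\lambda$, the $N$ stations receive independent copies $A_i$ of the process $A(s,t]=\hat A(\lambda s,\lambda t]$.
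2. **Local servers.** Station $i$ receives tokens from a Poisson process $S_i$ of rate $\mu$. A token removes one task, or is wasted if the queue is empty.
3. **Central server.** Central tokens form a Poisson process $C$ of rate $Np$. A *policy* sends each of them to a station. It may use the entire past of all arrival and token processes, and independent randomness. LQF chooses uniformly among the longest queues.

All primitive processes are independent and defined on $\mathbb R$.

## 2.2 System State and Performance

The queue lengths $Q_i(t)$ start from zero at time $0$. Let $\bar Q(t)=\frac1N\sum_iQ_i(t)$. For a sequence $\pi$ of policies, one for each $N$, define
$$
\mathcal Q^\pi(\lambda)=\inf\Big\{q:\ \lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\big(\bar Q(t)>q\big)\,dt=0\Big\},
\qquad
\mathcal Q^*(\lambda)=\inf_\pi\mathcal Q^\pi(\lambda).
$$
For Poisson traffic, $\mathcal Q^{\rm LQF}$ is the quantity $\mathbf v_1^I$ of [1], by the steady-state convergence theorem there. The benchmark $\mathcal Q^0(\lambda)$ is the stationary mean queue length of one station when $p=0$.

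## 2.3 Notation

We write $\mathbb P^\circ$ and $\mathbb E^\circ$ for the Palm law of one station's processes $(A,S)$, given an arrival at time $0$. The *depth* of that task at age $u$, and its *matching time*, are
$$
Z(u)=1+A(0,u]-S(0,u],\qquad \tau=\inf\{u:Z(u)=0\}.
$$
Thus $\tau\le\infty$ is the age at which an unaided last-in-first-out local server would serve the task. The same definitions apply to every task by translation.

The typical gap between points of $\hat A$ is denoted by $X$, so $\mathbb EX=1$. Set
$$
H(x)=\mathbb E(X-x)^+,\quad R=\sup_{u\ge0}\big(S(0,u]-A(0,u]\big),\quad R^-=\sup_{u\ge0}\big(S(-u,0]-A(-u,0]\big).
$$
The variables $R$ and $R^-$ are finite because $\lambda>\mu$. They are stochastically nonincreasing in $\lambda$, and hence tight as $\lambda\to1$.

All asymptotic statements in $\lambda$ refer to $\lambda\to1$, with $p$ and $\hat A$ fixed. Constants may depend on both.

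# 3 Summary of Main Results

## 3.1 The Optimal Delay

**Definition 1 (Single-Task Problem).** A *stopping rule* is a stopping time $\sigma\in[0,\infty]$ for the filtration generated by $(A,S)$ on $(-\infty,u]$ and an independent random element. Let
$$
V(r)=\inf\big\{\lambda\,\mathbb E^\circ[\sigma\wedge\tau]\ :\ \lambda\,\mathbb P^\circ(\sigma<\tau)\le r\big\}.
$$

**Theorem 2 (Exact Optimal Delay).** *For every traffic and every $\lambda\in(\mu,1)$, we have $\mathcal Q^*(\lambda)=V(p)$.*

*Proof.* See Section 4.3.

**Interpretation.** Stopping hands the task to the central server. Lemma 10 below gives $\lambda\mathbb P^\circ(\tau=\infty)=p-\epsilon$, and a rule of finite cost must stop on this event. For such rules the constraint in $V(p)$ is therefore
$$
\lambda\,\mathbb P^\circ(\sigma<\tau<\infty)\le\epsilon. \tag{1}
$$
So the controller observes a task until it can declare "$\tau=\infty$" with error probability at most $\epsilon/\lambda$. The delay is $\lambda$ times the expected duration of this test.

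Let $\theta^*$ be the positive root of $\mu(e^\theta-1)=\theta$.

**Theorem 3 (Logarithmic Barrier).** *For every traffic,*
$$
\mathcal Q^*(\lambda)\ge(1-o(1))\,\frac1{\theta^*}\log\frac1\epsilon .
$$
*For periodic traffic, LQF attains this bound.*

*Proof.* See Sections 4.4 and 6.2.

The Poisson delay in [1] has $\log(1/\mu)$ in place of $\theta^*$. Since $1/\mu-\mu>2\log(1/\mu)$, we have $\theta^*<2\log(1/\mu)$. No choice of traffic and policy can therefore halve it asymptotically.

## 3.2 LQF and the Location of the Phase Transition

For integers $k\ge0$, define
$$
\sigma_k=\inf\{u\ge 0:Z(u)=k+1\},\qquad \ell(k)=\lambda\mathbb P^\circ(\sigma_k<\tau<\infty),\qquad b(\lambda)=\min\{k:\ell(k)<\epsilon\}.
$$
We will see that $\ell(k)$ is the rate at which an isolated station with buffer size $k$ wastes tokens.

**Theorem 4 (Delay of LQF).** *For every traffic, $\mathcal Q^{\rm LQF}(\lambda)\le b(\lambda)$ and $\mathcal Q^{\rm LQF}(\lambda)\sim b(\lambda)$.*

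*Proof.* See Sections 5.2 and 5.3.

With the convention $\sup\emptyset=0$, define
$$
p_c=1-\sup\Big\{r\ge0:\ \limsup_{t\to\infty}\tfrac1t\log\mathbb P\big(\hat A(0,t]\le rt\big)<0\Big\}.
$$

**Theorem 5 (Critical Centralization).** *For every traffic, $\mathcal Q^{\rm LQF}(\lambda)=O(\log\frac1\epsilon)$ if and only if $p>p_c$.*

*Proof.* See Section 5.4.

## 3.3 Renewal Traffic

For renewal traffic, the lower bound in Theorem 4 extends to all policies.

**Theorem 6 (Optimal Delay for Renewal Traffic).** *For every renewal traffic,*
$$
\mathcal Q^*(\lambda)\sim\mathcal Q^{\rm LQF}(\lambda)\sim b(\lambda)=\min\{k:\mathbb P^\circ(R>k)<\epsilon/p\}.
$$

*Proof.* See Section 6.1.

For Poisson traffic, $\mathbb P^\circ(R>k)=(\mu/\lambda)^{k+1}$, so $b(\lambda)$ is exactly the threshold $i^*(p,\lambda)$ of [1]. The next two corollaries are proved in Section 6.2.

**Corollary 7 (Loss of the Exponential Improvement).** *For renewal traffic with $\mathbb P(X>x)\sim cx^{-\alpha}$, where $c>0$ and $\alpha>1$,*
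$$
\mathcal Q^*(\lambda)\sim\Big(\frac{c\,(1-p)^\alpha}{(\alpha-1)\,\epsilon}\Big)^{1/(\alpha-1)} .
$$
*If $\alpha<2$, then*
$$
\frac{\mathcal Q^*(\lambda)}{\mathcal Q^0(\lambda)}\to\Big(\frac{(1-p)^\alpha}{\Gamma(2-\alpha)}\Big)^{1/(\alpha-1)}>0 .
$$

In particular, these traffics have $p_c=1$. With finite variance, $\mathcal Q^0$ is of order $1/\epsilon$. Centralization then makes the delay integrable in the load, and nothing stronger can be guaranteed.

**Corollary 8 (The Guarantee under Finite Variance).** *For renewal traffic with $\mathbb EX^2<\infty$, there is a nonincreasing integrable function $f$ on $(0,1)$ with $\mathcal Q^*(\lambda)\le f(\epsilon)$ for all small $\epsilon$. In particular, $\mathcal Q^*=o(1/\epsilon)$.*

*Conversely, for every nonincreasing integrable $f\ge0$, some renewal traffic with finite variance has $\mathcal Q^*(\lambda)\ge f(\epsilon)$ for all small $\epsilon$.*

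## 3.4 Three Examples

**Proposition 9.**

*(a) Every Poisson cluster traffic with finite mean cluster size has $p_c=0$. Hence $\mathcal Q^*$ and $\mathcal Q^{\rm LQF}$ are $\Theta(\log\frac1\epsilon)$ for every $p\in(0,1)$.*

*(b) For every $a\in(0,1)$, there is a traffic for which $\mathcal Q^*=\Theta(\log\frac1\epsilon)$ when $p>a$, while $\mathcal Q^*$ is at least a positive power of $1/\epsilon$ when $p<a$. This traffic has $p_c=a$.*

*(c) For every $\alpha>2$, there is a traffic for which*
$$
\mathcal Q^*\sim\frac1{\theta^*}\log\frac1\epsilon,\qquad\text{but}\qquad \mathcal Q^{\rm LQF}=\Omega\big(\epsilon^{-1/(\alpha-1)}\big).
$$

*Proof.* See Section 7.

# 4 Reduction to a Single Task

## 4.1 Overview of Technical Approach

Queue lengths do not depend on which task a token removes. We let local tokens remove the youngest task, and central tokens the oldest task at the chosen station. The age at which a task would be served locally then does not depend on the policy, so the control problem separates over tasks.

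For LQF, we compare each station with a finite-buffer queue. Monotonicity and concentration take the place of the fluid equations. For renewal traffic, a convexity argument shows that no stopping rule improves on a fixed threshold to first order.

We use Campbell's formula and its standard consequences, including Little's law, as presented in [13].

## 4.2 Two Preliminary Lemmas

**Lemma 10.** *We have $\lambda\mathbb P^\circ(\tau<\infty)=\mu$. At every time, the tasks that have arrived but are not yet matched have depths $1,2,3,\dots$, from youngest to oldest.*

*Proof.* As $s$ decreases from $t$, the count $A[s,t]-S[s,t]$ moves by unit steps and tends to $+\infty$. Its first visit to a level $j\ge1$ occurs at the arrival of the unique unmatched task of depth $j$. Each token is therefore matched with exactly one task, the one of depth one just before it.

This is a translation-invariant bijection between tokens and tasks with $\tau<\infty$. Their intensities are thus equal. ∎

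**Lemma 11.** *Let $G_i$ be i.i.d. stationary counting measures with finite intensity $\rho$, and let $\delta>0$. The probability that*
$$
\Big|\frac1N\sum_{i=1}^NG_i(t-u,t]-\rho u\Big|\le\delta(1+u)\quad\text{for all }u\ge0
$$
*does not depend on $t$, and tends to one as $N\to\infty$.*

*Proof.* Choose $h>0$ with $(\rho+\delta)h\le\delta$, and set
$$
\Delta_j=\Big|\frac1N\sum_iG_i\big(t-jh,\,t-(j-1)h\big]-\rho h\Big|.
$$
This sequence is stationary, and $\mathbb E\Delta_1\to0$ by the $L^1$ law of large numbers. The maximal ergodic inequality gives
$$
\mathbb P\Big(\sup_n\frac1n\sum_{j\le n}\Delta_j>\delta h\Big)\le\frac{\mathbb E\Delta_1}{\delta h}\to0 .
$$
Outside this event, the error is at most $\delta u$ at multiples of $h$. By monotonicity in $u$, it is at most $\delta u+(\rho+\delta)h$ everywhere. ∎

The lemma also applies to $C$, which is a sum of $N$ independent Poisson processes of rate $p$.

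## 4.3 Proof of Theorem 2

The function $V$ is nonincreasing, and it is convex because rules can be mixed. Large constant rules show that it is finite for $r>p-\epsilon$. Hence $V$ is continuous at $p$ and has a supporting line there. That is, for some $\beta\ge0$, every stopping rule satisfies
$$
\lambda\mathbb E^\circ[\sigma\wedge\tau]+\beta\lambda\mathbb P^\circ(\sigma<\tau)\ge V(p)+\beta p. \tag{2}
$$

**Lower bound.** Fix $\pi$ and $q>\mathcal Q^\pi$, and remove tasks in the order of Section 4.1. While a task is present, no younger task at its station is served centrally. Its position from the youngest is therefore its depth. It leaves at age $\tau$, unless a central token removes it at an earlier age $\sigma$. Put $\sigma=\infty$ if that never happens.

For a given station and arrival time, $\sigma$ is a stopping rule. Its independent random element consists of the other stations' processes, the central tokens and the policy's randomness. Fix $M>0$. Applying (2) to $\sigma\wedge M$, and summing by Campbell's formula over the tasks that arrive in $(0,T]$, we obtain
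$$
\mathbb E\sum_{\rm tasks}\big(\sigma\wedge\tau\wedge M+\beta\,\mathbf 1\{\sigma\wedge M<\tau\}\big)\ge NT\,(V(p)+\beta p). \tag{3}
$$

The terms $\sigma\wedge\tau\wedge M$ sum to at most
$$
I=N\int_0^{T+M}\min\{\bar Q(t),\bar A(t-M,t]\}\,dt,\qquad \bar A=\frac1N\sum_iA_i .
$$
A task with $\sigma\wedge M<\tau$ either uses a central token by time $T+M$, or stays for time at least $M$. There are at most $C(0,T+M]+I/M$ such tasks. Also,
$$
\mathbb E\min\{\bar Q(t),\bar A(t-M,t]\}\le q+\lambda M\,\mathbb P(\bar Q(t)>q)+\mathbb E\big|\bar A(0,M]-\lambda M\big| .
$$
Divide (3) by $NT$, let $T\to\infty$, and then let $N\to\infty$. This gives $V(p)\le q(1+\beta/M)$. Letting $M\to\infty$ proves $\mathcal Q^*\ge V(p)$.

**Upper bound.** Take a rule of finite cost with $\lambda\mathbb P^\circ(\sigma<\tau)<p$. The controller maintains a virtual system in which every task runs this rule, with its own randomness. A task is *active* until age $\sigma\wedge\tau$. It then leaves if $\tau\le\sigma$, and is *flagged* otherwise. Each central token removes a flagged task, if there is one, and is sent to that task's station.

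Whenever a virtual queue decreases, the real station receives a token. By induction over events, real queues are at most virtual queues.

The numbers of active tasks at the stations are bounded by i.i.d. stationary processes with mean $\lambda\mathbb E^\circ[\sigma\wedge\tau]$, by Little's law. Let $F_i$ be the stationary process of flagging times at station $i$. Its intensity is below $p$, and the number of flagged tasks at time $t$ is at most
$$
\sup_{u\ge0}\Big(\sum_iF_i(t-u,t]-C(t-u,t]\Big).
$$
By Lemma 11 this is $o(N)$ in probability, uniformly in $t$. Thus $\mathcal Q^*\le V(r)$ for every $r<p$, and continuity finishes the proof. ∎

## 4.4 The Logarithmic Barrier

**Lemma 12.** *Let $\mathcal G$ be a sub-$\sigma$-field of that generated by $(A,S)$, containing the history up to age $T$. Let $\Pi=\mathbb P^\circ(\tau<\infty\mid\mathcal G)$. For every $\eta>0$,*
$$
\mathcal Q^*\ge T\big(p-\epsilon-\mathbb P^\circ(\Pi<\eta)-\epsilon/\eta\big).
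$$

*Proof.* Take a feasible rule of finite cost. Adjoining its independent randomness to $\mathcal G$ does not change $\Pi$, and makes $E=\{\sigma\le T,\ \sigma<\tau\}$ measurable. By (1),
$$
\epsilon\ge\lambda\mathbb E^\circ[\Pi;E]\ge\lambda\eta\big(\mathbb P^\circ(E)-\mathbb P^\circ(\Pi<\eta)\big).
$$
On $\{\tau=\infty\}\setminus E$ we have $\sigma\wedge\tau\ge T$. The cost of the rule is therefore at least $T(p-\epsilon-\lambda\mathbb P^\circ(E))$. Now apply Theorem 2. ∎

*Proof (Theorem 3, lower bound).* Fix $\delta\in(0,1)$. Let $\nu=\mu e^{\theta^*}$. Then $\nu>1$, because the convex function $\mu(e^\theta-1)-\theta$ is increasing at its positive root. Set
$$
T=\frac{1-\delta}{p\theta^*}\log\frac1\epsilon,\qquad T'=\frac{pT}{\nu-1}.
$$
Let $\mathcal G$ be generated by all arrivals and by the tokens up to age $T$. By the ergodic theorem, with probability tending to one,
$$
1+A(0,T+T']-S(0,T]\le pT+T'+o(T)=\nu T'+o(T).
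$$
If $S(T,T+T']$ is at least this large, then $\tau<\infty$. By Stirling's formula, that event has probability
$$
\exp\big(-T'(\nu\theta^*-\nu+\mu)-o(T)\big)=\exp\big(-p\theta^*T-o(T)\big)=\epsilon^{1-\delta+o(1)},
$$
where we used $\nu-\mu=\theta^*$. Lemma 12 with $\eta=\epsilon^{1-\delta/2}$ gives $\mathcal Q^*\ge(p-o(1))T$. Let $\delta\to0$. ∎

# 5 Analysis of LQF

## 5.1 A Finite-Buffer Station

**Lemma 13.** *For each $k$, there is a stationary process $B(t)\in\{0,\dots,k\}$, determined by the past of $(A,S)$, that moves to $\min\{B+1,k\}$ at arrivals and to $(B-1)^+$ at tokens. It wastes tokens at rate $\ell(k)$, and $\ell$ decreases strictly to zero. Moreover,*
$$
k-B(0)\le R^-,\qquad \mu H(\lambda k/\mu)\le\ell(k)\le\mathbb P(R^-\ge k). \tag{4}
$$

*Proof.* Let $B(t)$ count the tasks whose depth has stayed in $[1,k]$ from arrival until time $t$. If a task is counted, so is every younger unmatched task. By Lemma 10 the counted tasks have depths $1,\dots,B(t)$, which gives the stated dynamics.

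This queue serves exactly the tasks with $\tau<\sigma_k$. Its departure rate is therefore $\mu-\ell(k)$, and it wastes tokens at rate $\ell(k)$. Dominated convergence gives $\ell(k)\to0$. Also,
$$
\ell(k)-\ell(k+1)=\lambda\mathbb P^\circ(\sigma_k<\tau<\sigma_{k+1})>0,
$$
because $\sigma_k<\tau$ has positive probability, and $k+1$ tokens may then precede the next arrival.

Since $\lambda>\mu$, the buffer was full at some time before $0$. No task has overflowed since it was last full, so $k-B(0)\le R^-$. Tokens are Poisson, so $\ell(k)=\mu\mathbb P(B(0)=0)\le\mathbb P(R^-\ge k)$.

Finally, a gap containing $Y$ tokens wastes at least $(Y-k)^+$ of them. Given $X$, the mean of $Y$ is $\mu X/\lambda$. Jensen's inequality yields $\ell(k)\ge\lambda\mathbb E(\mu X/\lambda-k)^+=\mu H(\lambda k/\mu)$. ∎

## 5.2 Upper Bound in Theorem 4

Let $B_i$ be the process of Lemma 13 at station $i$, with $k=b$, and let $D_i$ be its departure process. Suppose that $\max_iQ_i(t)>b$. Let $s$ be the start of the current period during which this holds, so that $Q_i(s-)\le b$ for all $i$.

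Consider $\sum_i(Q_i-B_i)^+$ during $[s,t]$.

- Just before $s$, it is at most $\sum_i(b-B_i(s-))$.
- It increases only when some $B_i$ overflows, and then by at most one.
- Every central token decreases it by one, since the station served has $Q_i>b\ge B_i$.

The number of overflows at station $i$ is $A_i[s,t]-D_i[s,t]-B_i(t)+B_i(s-)$. Since $Q_i\le B_i+(Q_i-B_i)^+$, it follows that
$$
\sum_iQ_i(t)\le Nb+\sum_i\big(A_i[s,t]-D_i[s,t]\big)-C[s,t].
$$
The drift per station on the right is $\lambda-(\mu-\ell(b))-p=\ell(b)-\epsilon<0$. Apply Lemma 11 to the three processes, with $3\delta<\epsilon-\ell(b)$. We get $\mathbb P(\bar Q(t)>b+3\delta)\to0$, uniformly in $t$. Hence $\mathcal Q^{\rm LQF}\le b$. ∎

Together with the lower bound in Theorem 3, this shows that $b(\lambda)\to\infty$.

## 5.3 Lower Bound in Theorem 4

Fix $k$, and let $U_N(t)=\frac1N\sum_i(Q_i(t)-k)^+$. This is the aggregate coordinate $\mathbf V^N_{k+1}$ of [1].

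**Lemma 14.** *Under LQF, the vector $Q(t)$ is stochastically nondecreasing in $t$. For each fixed $t$, we have $U_N(t)-\mathbb EU_N(t)\to0$ in probability.*

*Proof.* Give each central token a uniformly random ordering of the stations, and let it serve the first longest queue in that ordering. Every event then acts by a monotone map. For arrivals and local tokens this is clear.

For a central token, suppose that $x\le y$, that station $i$ is served in state $y$, and that $x_i=y_i$. Then $i$ is a longest queue in $x$, and every longest queue in $x$ is longest in $y$. So $i$ is also served in $x$, and the order is preserved.

By stationarity, $Q(t)$ has the law of the state at time $0$ of a system started empty at time $-t$. Monotonicity gives the first claim.

Each event map $\Phi$ is also nonexpansive in $\ell^1$. For ordered states this follows by comparing total queue lengths. In general,
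$$
\|\Phi x-\Phi y\|_1\le\|\Phi(x\vee y)-\Phi(x\wedge y)\|_1\le\|x-y\|_1 .
$$
Deleting one event therefore changes $NU_N(t)$ by at most one.

Split the central tokens into $N$ independent streams of rate $p$. Let block $i$ consist of $A_i$, $S_i$ and the $i$th stream with its orderings, and let $n_i$ be its number of events in $[0,t]$. The blocks are i.i.d. Deleting all blocks with $n_i>m$ changes $U_N(t)$ by at most $\mathbb E[n_1;n_1>m]$ in $L^1$. After this deletion, the Efron–Stein inequality bounds the variance by $2m^2/N$. Let $N\to\infty$ and then $m\to\infty$. ∎

We now show that $\ell(k)>\epsilon$ implies $\mathcal Q^{\rm LQF}\ge\mathbb EB(0)$, where $B$ has buffer size $k$.

**Step 1: there is a time $t_0$ with $\limsup_N\mathbb EU_N(t_0)>0$.** Suppose not. By symmetry, $\mathbb P(Q_1(t)>k)\to0$ for every $t$.

Fix $T$ and $\delta>0$. Choose a finite grid of $[0,T]$ such that, with probability at least $1-\delta$, each cell contains at most one point of $A_1+S_1$. Suppose that this event occurs and that $Q_1\le k$ at all grid points. Induction over cells gives $Q_1\le B_1$ at all grid points. Consequently, every token wasted by $B_1$ is also wasted by $Q_1$.

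Letting $N\to\infty$ and then $\delta\to0$, the expected number of local services at station 1 in $(0,T]$ is asymptotically at most $(\mu-\ell(k))T$. Its expected number of central services is at most $pT$. Thus
$$
\liminf_N\mathbb EQ_1(T)\ge(\ell(k)-\epsilon)T .
$$
But $\mathbb EQ_1(T)\le k+\mathbb EU_N(T)\to k$. This is a contradiction for large $T$.

**Step 2: after $t_0$, queues of length at most $k$ receive no help.** Pass to a subsequence with $\mathbb EU_N(t_0)\ge3\gamma>0$. Fix $T>t_0$ and a finite grid of $[t_0,T]$ with mesh at most $\gamma/3$.

By Lemma 14, with probability tending to one, $U_N>2\gamma$ at all grid points. Also with probability tending to one, each cell contains fewer than $\gamma N$ events, since the total event rate is below $2N$. Then $U_N>0$ throughout $[t_0,T]$, so central tokens go only to queues longer than $k$.

On this event, $Q_i(T)\ge B_i'(T)$ for all $i$, where $B_i'$ is the buffer-$k$ queue started empty at $t_0$. The $B_i'$ are i.i.d. Each eventually becomes full and agrees with $B_i$ from then on, so $\mathbb EB_i'(T)\to\mathbb EB(0)$ as $T\to\infty$.

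For $q<\mathbb EB(0)$ and large $T$, we conclude that $\mathbb P(\bar Q(T)>q)\to1$ along the subsequence. By Lemma 14 this holds uniformly at all later times. Hence $\mathcal Q^{\rm LQF}\ge\mathbb EB(0)$.

**Step 3: choice of $k$.** Take $k=b-2$, so that $\ell(k)>\ell(b-1)\ge\epsilon$. By (4) and the tightness of $R^-$,
$$
\mathcal Q^{\rm LQF}\ge k-\mathbb E\min\{k,R^-\}=(1-o(1))\,b. \qquad∎
$$

## 5.4 Proof of Theorem 5

Suppose that $p>p_c$. Then there is $r>\mu$ such that $\mathbb P(A(-n,0]\le rn)$ decays exponentially in $n$, uniformly for $\lambda$ near one. The same is true of $\mathbb P(S(-n-1,0]\ge rn)$.

If $R^-\ge k$, then $S(-n-1,0]-A(-n,0]\ge k$ for some integer $n\ge0$. Hence
$$
\mathbb P(R^-\ge k)\le\mathbb P\big(S(-k/2-1,0]\ge k\big)+\sum_{n\ge k/2}\Big(\mathbb P(S(-n-1,0]\ge rn)+\mathbb P(A(-n,0]\le rn)\Big).
$$
This is exponentially small in $k$, uniformly in $\lambda$. By (4), $b=O(\log\frac1\epsilon)$.

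Conversely, suppose that LQF has logarithmic delay. By Theorem 4, $b\le c\log\frac1\epsilon$ for some $c$ and all small $\epsilon$. Fix $0<\delta<\mu/(2c)$. Given a large $t$, choose $\epsilon=e^{-\delta t/c}$, so that $b\le\delta t$.

In $(0,t]$, the buffer-$b$ queue wastes at least $S(0,t]-\hat A(0,t]-b$ tokens, and its expected waste is below $\epsilon t$. By Markov's inequality and independence,
$$
\mathbb P\big(\hat A(0,t]\le(\mu+\delta)t\big)\;\mathbb P\big(S(0,t]\ge(\mu+2\delta)t+1\big)\le te^{-\delta t/c}.
$$
The second factor is at least $\exp(-2\delta^2t/\mu-o(t))$. By the choice of $\delta$, the first factor decays exponentially. Thus $p_c\le p-\delta$. ∎

# 6 Renewal Traffic

## 6.1 Proof of Theorem 6

Let $W(k)=\mathbb P^\circ(R\le k)$. This is the probability that a task of depth $k+1$, just after an arrival, is never matched. In particular, $W(0)=(p-\epsilon)/\lambda$.

Depth tends to infinity, and it increases only by unit steps at arrivals, where the primitives regenerate. Hence $W(0)=\mathbb P^\circ(\sigma_k<\tau)W(k)$, and
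$$
p-\epsilon+\ell(k)=\lambda\mathbb P^\circ(\sigma_k<\tau)=\frac{p-\epsilon}{W(k)} .
$$
So $\ell(k)<\epsilon$ exactly when $W(k)>1-\epsilon/p$. This is the stated formula for $b$. By Theorem 4, it remains to prove that $V(p)\ge(1-o(1))b$.

**Step 1: near-concavity of $W$.** The same regeneration argument shows that $W(k)/W(k+1)$ is the probability of reaching depth $k+2$ before depth $0$, starting from $k+1$. This probability is nondecreasing in $k$. Therefore $\phi=-\log W$ is convex and nonincreasing, a standard property of skip-free walks.

Put
$$
n=b-1,\qquad \gamma=\phi(n)-\phi(n+1)>0,\qquad \kappa=W(n)e^{-\gamma n}\le 1.
$$
For $k\ge n$, we have $W(k)-W(n)\le\phi(n)-\phi(k)\le\gamma(k-n)$. For $0\le k\le n$,
$$
W(n)-W(k)\ge W(n)\big(1-e^{-\gamma(n-k)}\big)\ge\kappa\gamma(n-k).
$$
Together, these give
$$
W(k)-W(n)\le\gamma\big[(k-n)^+-\kappa(n-k)^+\big]\le\gamma\,(k-\kappa n),\qquad k\ge0. \tag{5}
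$$
By convexity, $\gamma n/2\le\phi(\lfloor n/2\rfloor)$. Since $n\to\infty$ and $R$ is tight, $\gamma n\to0$ and $W(n)\to1$. Thus $\kappa\to1$.

**Step 2: the depth at stopping.** Take a feasible rule of finite cost, and let $K=Z(\sigma)$ on $\{\sigma<\tau\}$. At the first arrival after $\sigma$, the depth is at most $K+1$ and the primitives regenerate. The rule stops whenever $\tau=\infty$, so
$$
\frac{p-\epsilon}\lambda=\mathbb P^\circ(\tau=\infty)\le\mathbb E^\circ[W(K);\sigma<\tau].
$$
Since $\mathbb P^\circ(\sigma<\tau)\le p/\lambda$,
$$
\mathbb E^\circ[W(K)\mid\sigma<\tau]\ge1-\epsilon/p\ge W(n).
$$
By (5), $\mathbb E^\circ[K\mid\sigma<\tau]\ge\kappa n$. Consequently,
$$
\lambda\mathbb E^\circ[K;\sigma<\tau]\ge(p-\epsilon)\kappa n. \tag{6}
$$

**Step 3: depth takes time to build.** For small $\delta>0$, let
$$
\Xi=\sup_{u\ge0}\big(\hat A(0,u]-(1+\delta)u\big)+\sup_{u\ge0}\big((\mu-\delta)u-S(0,u]\big).
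$$
The first term is the maximum of a random walk with steps $1-(1+\delta)X$. These steps are bounded above and have negative mean, so the maximum has an exponential tail. The second term also has an exponential tail. Thus $\mathbb E^\circ\Xi$ is finite, and it does not depend on $\lambda$.

We have $K\le1+\Xi+(p+2\delta)\sigma$. With (6), this gives
$$
(p+2\delta)\,\lambda\mathbb E^\circ[\sigma\wedge\tau]\ge(p-\epsilon)\kappa n-1-\mathbb E^\circ\Xi .
$$
Take the infimum over rules, let $\lambda\to1$, and then let $\delta\to0$. ∎

## 6.2 Explicit Scalings

Let $Y_j$ be the number of tokens in the $j$th gap. Then
$$
R=1+\max_{m\ge1}\sum_{j\le m}(Y_j-1).
$$
We use three classical facts about the maximum $M$ of a random walk with i.i.d. steps $\xi$ of mean $-a<0$ [14].

- **Lundberg.** If $\mathbb Ee^{\theta\xi}=1$ with $\theta>0$, then $\mathbb P(M\ge x)\le e^{-\theta x}$.
- **Kiefer–Wolfowitz.** If $\mathbb E\xi^2<\infty$, then $\mathbb EM<\infty$.
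- **Veraverbeke [15].** If $\xi$ has a regularly varying right tail of index $-\alpha<-1$, then $\mathbb P(M>x)\sim a^{-1}\int_x^\infty\mathbb P(\xi>y)\,dy$.

*Proof (Theorem 3, periodic traffic).* For $X\equiv1$, Lundberg's exponent $\theta_\lambda$ is the positive root of $\mu(e^\theta-1)=\lambda\theta$. Thus $b\le1+\theta_\lambda^{-1}\log(p/\epsilon)$, and $\theta_\lambda\to\theta^*$. Apply Theorem 4. ∎

*Proof (Corollary 7).* By (4), $\mu H(\lambda b/\mu)<\epsilon$. Since $H(x)\sim cx^{1-\alpha}/(\alpha-1)$, this gives the claimed expression as an asymptotic lower bound on $b$.

For the upper bound, fix $\lambda_0\in(\mu,1)$. At load $\lambda_0$, Poisson concentration gives $\mathbb P(Y_1>y)\sim c(\mu/\lambda_0)^\alpha y^{-\alpha}$. By Veraverbeke's theorem, at this load,
$$
\mathbb P^\circ(R>k)\sim\frac{c\,(\mu/\lambda_0)^\alpha\,k^{1-\alpha}}{(\alpha-1)(1-\mu/\lambda_0)}\qquad(k\to\infty).
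$$
This tail dominates the tail of $R$ at every $\lambda\ge\lambda_0$. Insert it in Theorem 6, let $\lambda\to1$, and then let $\lambda_0\to1$. The two bounds agree.

When $p=0$, a station is a $GI/M/1$ queue. The standard formula for its mean [14] can be written as $\mathcal Q^0=1/s$, where $s>0$ solves
$$
\mathbb E\big[e^{-sX}-1+sX\big]=\epsilon s,\qquad\text{that is,}\qquad\int_0^\infty(1-e^{-sx})\,\mathbb P(X>x)\,dx=\epsilon .
$$
For $\alpha<2$, the integral is asymptotic to $c\,\Gamma(2-\alpha)s^{\alpha-1}/(\alpha-1)$ as $s\to0$. Solving for $s$ gives the stated ratio. ∎

*Proof (Corollary 8).* Suppose that $\mathbb EX^2<\infty$, and let $R_0$ have the Palm law of $R$ at a fixed load $\lambda_0\in(\mu,1)$. Then $\mathbb ER_0<\infty$. The function
$$
f(\epsilon)=\min\{k\ge 0:\mathbb P(R_0>k)<\epsilon/p\}
$$
is nonincreasing and has integral $p\,\mathbb ER_0$. For $\lambda\ge\lambda_0$, we have $\mathcal Q^*\le b\le f(\epsilon)$.

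Conversely, let $f$ be given, and let $U$ be uniform on $(0,1)$. Define
$$
X^*=1+\frac4\mu f(\mu U/2)\qquad\text{on }\{U\le1/2\}.
$$
On $\{U>1/2\}$, let $X^*$ be the positive constant that makes $\mathbb E[1/X^*]=1$. Define the gap law by $\mathbb P(X\in dx)=x^{-1}\mathbb P(X^*\in dx)$. Then $\mathbb EX=1$ and $\mathbb EX^2=\mathbb EX^*<\infty$. Moreover,
$$
H(x)=\mathbb E(1-x/X^*)^+\ge\tfrac12\mathbb P(X^*\ge2x).
$$
For small $\epsilon$, the event $U\le2\epsilon/\mu$ implies $X^*\ge4f(\epsilon)/\mu$. Hence $\mu H(2f(\epsilon)/\mu)\ge\epsilon$, and (4) forces $b>2f(\epsilon)$. Theorem 6 completes the proof. ∎

# 7 Construction of the Examples

*Proof (Proposition 9).*

**(a) Bursts.** A Poisson cluster traffic replaces each point of a Poisson process by a translate of an independent copy of a random finite set.

Fix $r<1$. Keep only the clusters that have at most $m$ points, all within distance $m$ of their center. For large $m$, the retained points have intensity above $r$. The total size of the retained clusters centered in $(m,t-m]$ is a lower bound on $\hat A(0,t]$. It is compound Poisson with bounded jumps, so Chernoff's bound makes $\mathbb P(\hat A(0,t]\le rt)$ exponentially small.

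Thus $p_c=0$. Apply Theorems 3 and 5.

**(b) A prescribed critical point.** Superpose a Poisson process of rate $1-a$ and an independent stationary renewal process of rate $a$, whose gaps are Pareto with index $\alpha>1$. The Poisson component alone gives $p_c\le a$, which settles the case $p>a$.

Let $p<a$ and $d=1+3/(a-p)$. In Lemma 12, take $\mathcal G$ to be the history up to age $T$. As $T\to\infty$, we have $Z(T)\le2T$ with probability tending to one. Consider the following two events, which are independent of $\mathcal G$ and of each other.

- The first renewal gap that starts after $T$ is longer than $dT$. This has probability of order $T^{-\alpha}$, and it leaves at most one renewal arrival in $(T,dT]$.
- In $(T,dT]$, tokens outnumber Poisson arrivals by at least $2T+1$. The mean difference is at least $3T$, so this has probability tending to one.

When $Z(T)\le2T$, these events imply $\tau<\infty$. Hence $\Pi\ge cT^{-\alpha}$ with probability tending to one, for some $c>0$. Taking $\eta=4\epsilon/p$ and $T=(c/\eta)^{1/\alpha}$ gives $\mathcal Q^*=\Omega(\epsilon^{-1/\alpha})$. Theorem 5 then shows that $p_c=a$.

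**(c) Work submitted early.** Let $J$ be a positive integer random variable with $\mathbb P(J>x)\sim x^{-\alpha}$. A cycle lasts $2J$ time units and contains $2J$ arrivals, at offsets $0,\frac12,1,\dots,J-\frac12$. Let $\hat A$ be the stationary process formed from i.i.d. cycles.

Each cycle ends with a gap longer than $J$, so $H(x)=\Omega(x^{1-\alpha})$. By (4) and Theorem 4, $\mathcal Q^{\rm LQF}=\Omega(\epsilon^{-1/(\alpha-1)})$.

We now describe a better policy, measuring time at unit load. The controller can identify the start of each cycle, because it follows a gap longer than $\frac12$. It notionally holds the task that arrives at offset $j/2$, and releases it at offset $j$. The released stream is periodic. The controller runs LQF on virtual queues that are fed by the released streams and served by the actual tokens.

As in Section 4.3, each real queue is at most its virtual queue plus its number of held tasks. The total holding time in a cycle is at most $J^2$. The stationary numbers of held tasks are therefore i.i.d. across stations, with mean at most $\mathbb EJ^2/(2\mathbb EJ)<\infty$ at every load.

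By the periodic case of Theorem 3, this policy has delay at most $(1+o(1))\frac1{\theta^*}\log\frac1\epsilon$. The lower bound in the same theorem matches it. ∎

# 8 Conclusions and Future Work

The exponential improvement of [1] depends on long lulls being rare. Under LQF, this is a necessary and sufficient condition, expressed by $p>p_c$. For renewal traffic, no causal policy does asymptotically better than LQF, and power-law gaps of infinite variance leave only a constant-factor gain. When lulls can be foreseen from the past, another policy can recover the logarithm.

Three questions remain open. First, Theorem 2 gives the optimal delay for every traffic, but we have no criterion as simple as Theorem 5 for when it is logarithmic. Second, our results take $N\to\infty$ first and do not say how large $N$ must be at a given load. Third, the single-task reduction needs service opportunities that do not depend on the policy, so work-conserving servers with general service times require a different argument.
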